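# Two-Party Smooth Strongly Convex Optimization Takes $\Theta(d\sqrt\kappa\log(1/\epsilon))$ Bits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two devices hold smooth and strongly convex losses on $\mathbb R^d$ with condition number $\kappa$, and must find the minimizer of their average to accuracy $\epsilon$. The classical lower bound of $\Omega(d\log(1/\epsilon))$ bits does not grow with $\kappa$, and the known bounds of order $\sqrt\kappa$ restrict either the local computation or the compressor. This paper removes these restrictions. When $d$ exceeds a fixed polynomial in $\kappa/\epsilon$, every randomized interactive protocol must exchange $\Omega(d\sqrt\kappa\log(1/\epsilon))$ bits, even for quadratic losses. It must also use $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds, unless it sends $d^2/\mathrm{poly}(\kappa/\epsilon)$ bits. Both statements follow from one bound for arbitrary contact schedules, in which a contact carrying $b$ bits is worth $\min\{1,b/d\}$ iterations. A quantized splitting algorithm matches this bound up to a constant factor.

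## I. Introduction

Communication is often the dominant cost of training a model on data held by several devices. Local computation and acceleration reduce the number of exchanges, while quantization and sparsification shorten each message [1], [2]. An accelerated method needs about $\sqrt\kappa\log(1/\epsilon)$ exchanges of $d$-dimensional vectors. A basic question is whether some combination of these techniques can do better than the product of the two quantities.

Tsitsiklis and Luo [3] formulated the two-party problem in 1987. They proved that $\Omega(d\log(1/\epsilon))$ bits are necessary, and nearly matched this bound when $\kappa$ is a constant. Arjevani and Shamir [4] proved that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are necessary for algorithms whose iterates obey a span condition. For unrestricted algorithms, their analysis covers a single round. To our knowledge, the dependence on $\kappa$ for unrestricted interactive protocols has remained open, both for bits and for rounds.

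There are two difficulties. First, *each device knows its whole loss*. In the usual chain-shaped quadratics, a device can read off all the relevant directions and send them at once. Second, *messages need not describe vectors*. A device may send hashes that become useful much later, or split one vector over many interleaved messages. A lower bound must therefore follow the protocol through time without assuming what its messages mean.

We give each device a random rotation, so that the minimizer depends on a long orbit of alternating rotations. We then show that communication can move along this orbit only at a bounded speed. This leads to the following results.

- For contacts of capacities $b_1,b_2,\ldots$, we prove that $\sum_r\min\{1,b_r/d\}=\Omega(\sqrt\kappa\log(1/\epsilon))$ is necessary, unless the total traffic reaches $d^2/\mathrm{poly}(\kappa/\epsilon)$. Computation, memory and encoding are unrestricted.
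- We deduce tight lower bounds on bits and on rounds. For objective accuracy $\alpha$, we also obtain $\Omega(d/\sqrt\alpha)$ bits for smooth convex losses and $\Omega(d/\alpha)$ bits for Lipschitz convex losses.
- We combine known tools into an algorithm that attains the first bound on every schedule.

Section II discusses earlier work and Section III defines the model. Section IV develops the lower bound, Section V gives the algorithm, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Bit Complexity of Optimization

Ref. [5] extends the bound of [3] to many machines, and is tight for a constant condition number. Refs. [6], [7] study regression and linear programming in terms of the dimension, the number of machines and the bit length of the data. Ref. [8] proves quadratic memory bounds for one-pass linear prediction. Ref. [9] reduces the effect of conditioning by sending quantized $d\times d$ preconditioners. These works do not determine the cost of conditioning for interactive protocols that send far fewer than $d^2$ bits.

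### B. Restricted Algorithms and Compressors

The round bounds of [4], [10] assume a span condition. The compression bounds of [11], [12] let an adversary choose the compressor from a class. They do not cover an encoder designed for the problem, or one that selects coordinates from the data as top-$k$ does. Ref. [13] gives tight rates for two particular error-feedback methods. Refs. [14], [15] prove information-theoretic bounds using random matrices, for algorithms that access a matrix only through products with vectors. In our model, each device may compute any function of its own matrix.

### C. Pointer Chasing and Lifting

Our orbit problem is a linear analogue of pointer chasing [16]. The proof borrows an idea from query-to-communication lifting [17], which [18] applies to pointer chasing: reveal the part of an input about which too much is known, and charge it to an entropy deficiency. Those arguments concern tables with independent entries. A rotation has only $O(d^2)$ parameters, and partial knowledge of a vector passes through it linearly. We therefore need a version of the idea for subspaces, together with a bound on how small correlations propagate.

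## III. System Model

### A. Optimization Problem

Device $i\in\{0,1\}$ holds a $1$-strongly convex and $\kappa$-smooth function $f_i:\mathbb R^d\to\mathbb R$. The minimizer $w^*$ of $(f_0+f_1)/2$ is promised to satisfy
$$\|w^*\|\le1,\qquad \|\nabla f_0(w^*)\|=\|\nabla f_1(w^*)\|\le2\sqrt\kappa. \tag{1}$$
A protocol *solves* $\mathcal P(d,\kappa,\epsilon)$ if, for every such pair, device 0 outputs $\hat w$ with $\|\hat w-w^*\|\le\epsilon$ with probability at least $2/3$.

The promise only strengthens a lower bound. If the gradient bound in (1) is replaced by $G$, rescaling shows that our upper bound holds with $\epsilon/(1+G/\sqrt\kappa)$ in place of $\epsilon$.

### B. Contact Model

A schedule is a sequence of positive integers $b_1,\ldots,b_R$. In contact $r$, the devices simultaneously send each other $b_r$ bits. A message is an arbitrary function of the sender's loss, the earlier messages, and shared or private randomness. The total traffic and the *effective number of contacts* are
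$$C=2\sum_{r=1}^R b_r,\qquad N_{\rm eff}=\sum_{r=1}^R\min\{1,b_r/d\}.$$
An ordinary interactive protocol of at most $R$ bits is covered by taking $b_r=1$ for all $r$.

### C. Notation

All maps are measurable, and random variables take values in standard Borel spaces. Entropies and divergences are in nats. We write $P_U$ for the orthogonal projection onto $U$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

We repeatedly use the following standard fact. If two inputs are independent given some public data, they remain independent after a function of one input and that data is made public.

## IV. Lower Bound Analysis

### A. The Orbit Problem

Device $i$ holds $O_i$, where $O_0,O_1$ are independent Haar-distributed orthogonal $n\times n$ matrices. Write $O_j=O_{j\bmod2}$ and $O_{j\to k}=O_{k-1}\cdots O_j$. For a fixed unit vector $v_0$, the *orbit* is $v_k=O_{0\to k}v_0$, and $k$ is called the *level*.

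Fix an integer $J\ge2$ and a number $\zeta$ with $1/n\le\zeta\le J^{-4}$. Set
$$\lambda=\zeta n,\qquad \eta=25\zeta^{1/12}.$$
Through Theorem 1, we consider a deterministic protocol with $C\le\lambda^2$.

We divide its contacts into $T$ *stages*. A stage begins with the longest run of contacts, possibly empty, whose capacities sum to at most $n/1536$. It ends with the next contact, if there is one, which may have any capacity. The transcript $M_t$ of the initial run of stage $t$ takes at most $e^{n/768}$ values. Empty stages may be appended after stage $T$.

### B. Regular Exposures

An *exposure* of a random orthogonal matrix $O$ is a random variable $S$ together with a subspace $U$, such that $S$ determines both $U$ and the restriction $O|_U$. Let $h_S$ be the uniform law on the orthogonal matrices with this restriction. Define
$$D(S)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O\mid S)\,\|\,h_S\big),\qquad \Phi(S)=D(S)+\lambda\,\mathbb E\dim U.$$
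For a subspace $W\supseteq U$ determined by $S$, let $\Delta(W\mid S)$ be the divergence of the conditional law of $O|_W$ from its law under $h_S$. This is a function of $S$. The chain rule for divergence gives
$$D(S,M)=D(S)+I(O;M\mid S), \tag{2}$$
$$D(S)=D(S,O|_W)+\mathbb E\,\Delta(W\mid S). \tag{3}$$
The subspace remains $U$ in (2), and the exposure $(S,O|_W)$ in (3) has subspace $W$.

An exposure $S'$ *refines* $S$ if it determines $S$ and its subspace contains $U$. It may be defined on an extension of the probability space. We call $S$ *$\tau$-regular* if $\Phi(S)<\infty$ and $\Phi(S')\ge\Phi(S)-\tau$ for every refinement $S'$.

The first lemma accompanies the protocol with a regular record of both matrices. The record is used only in the analysis.

**Lemma 1.** *There are random variables $F_t$ and subspaces $U_i^0\subseteq U_i^1\subseteq\cdots$, with $F_0$ constant and $U_i^0=\{0\}$, such that:*

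1. *$F_t$ determines $F_{t-1}$ and the transcript of the first $t$ stages, and $O_0,O_1$ are independent given $F_t$.*
2. *$F_t$, with subspace $U_i^t$, is a $1$-regular exposure of $O_i$, and $\mathbb E\dim U_i^t\le\lambda$.*
3. *$U_i^t$ is a function of $F_{t-1}$, $M_t$, $O_i$ and an independent random seed.*

*Proof:* See Appendix A. $\square$

Regularity prevents a short message from unlocking a large amount of information sent earlier.

**Lemma 2.** *Let $S$ be $\tau$-regular with subspace $U$, and let $M$ take at most $e^\beta$ values. Let $W\supseteq U$ be determined by $(S,M)$, with $\dim W\le\dim U+m$. Then*
$$\mathbb E\big(\Delta(W\mid S,M)-\beta\big)_+\le\tau+1+\lambda m.$$

*Proof:* See Appendix B. $\square$

The next lemma converts divergence into a bound on correlations.

**Lemma 3.** *Let $S$ be an exposure with subspace $U$. Suppose $S$ determines vectors $p_1,\ldots,p_m\perp U$ of norm at most one and subspaces $Z_1,\ldots,Z_m$. Put $W=U+\mathrm{span}\{p_a\}$ and $\sigma=\|\frac1m\sum_ap_ap_a^\top\|_{\rm op}$. Then*
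$$\frac1m\sum_{a=1}^m\mathbb E\big[\|P_{Z_a}Op_a\|^2\mid S\big]\le\frac{24\sigma}{n}\Big(\Delta(W\mid S)+\sum_a\dim Z_a\Big)+\frac{2\dim U}{n}.$$

*Proof:* See Appendix C. $\square$

### C. Speed of Progress Along the Orbit

Let $U_j^t=U^t_{j\bmod2}$, and let $P_j^t$ be the projection onto it. A random vector $e$ is *fresh at time $t$ and level $j$* if it is determined by $F_t$, has norm at most one, and satisfies $P_j^te=0$.

**Lemma 4.** *Let $e$ be fresh at time $t$ and level $j$, and let $0\le j<k\le J$. Then*
$$\|P_k^{t+1}O_{j\to k}e\|_{L^2}\le4^{-(k-j)}\|e\|_{L^2}+\eta. \tag{4}$$
*Moreover, every subspace $Z$ determined by $(F_t,O_k)$ with $\mathbb E\dim Z\le\lambda$ satisfies*
$$\|P_ZO_{j\to k}e\|_{L^2}\le\eta. \tag{5}$$

*Proof:* See Appendix D. $\square$

Thus the correlation gained in one stage decays geometrically with the number of levels crossed. Combining the stages gives Theorem 1.

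**Theorem 1.** *Let $z$ be a function of $O_0$ and the transcript, with $\|z\|\le1$. For every integer $p\ge1$ and every even $k$ with $4(T+p)<k\le J$,*
$$\|\langle z,v_k\rangle\|_{L^2}\le J3^{-p}+2\cdot5^pJ^4\eta.$$

*Proof:* See Appendix E. $\square$

**Remark 1.** Iterating Lemma 4 directly would multiply $\eta$ by a constant in each stage, which would require a dimension exponential in $T$. The proof instead restarts the estimate every $p$ stages. Rotations and projections do not increase norms, so errors from earlier groups of stages only add up. A logarithmic $p$ then allows a polynomial dimension.

### D. Consequences for Optimization

Let $n=\lfloor d/2\rfloor$ and $w=(x,y)\in\mathbb R^n\times\mathbb R^n$. The hard losses are
$$\begin{aligned}f_0(w)&=\tfrac{\kappa-1}{4}\|y-O_0x\|^2+\tfrac12\|w\|^2,\\ f_1(w)&=\tfrac{\kappa-1}{4}\|x-O_1y\|^2+\tfrac12\|w\|^2-2\kappa^{1/4}\langle v_0,x\rangle.\end{aligned} \tag{6}$$
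Their Hessians have eigenvalues $1$ and $\kappa$. If $d$ is odd, the remaining coordinate appears only in $\frac12\|w\|^2$ and can be ignored.

**Theorem 2.** *Let $\kappa\ge10^6$, $0<\epsilon\le e^{-14}$, $\Lambda=\kappa/\epsilon$ and $d\ge\Lambda^{362}$. Every protocol that solves $\mathcal P(d,\kappa,\epsilon)$ with $C\le d^2\Lambda^{-361}$ has*
$$N_{\rm eff}>4\cdot10^{-6}\sqrt\kappa\,\ln(1/\epsilon).$$

*Proof:* See Appendix F. $\square$

**Corollary 1.** *For $d,\kappa,\epsilon$ as in Theorem 2, every protocol solving $\mathcal P(d,\kappa,\epsilon)$ exchanges $\Omega(d\sqrt\kappa\log(1/\epsilon))$ bits. If $C\le d^2\Lambda^{-361}$, it also uses $\Omega(\sqrt\kappa\log(1/\epsilon))$ contacts.*

*Proof:* If $C>d^2\Lambda^{-361}$, then $C>d\Lambda\ge d\sqrt\kappa\ln(1/\epsilon)$. Otherwise apply Theorem 2, with $C\ge2dN_{\rm eff}$ and $R\ge N_{\rm eff}$. $\square$

**Remark 2.** A top-$k$ message with $u$ bits per value has at most $k(u+\lceil\log_2d\rceil)$ bits. Corollary 1 therefore bounds the number of coordinates that any such method must send, whatever error memory, momentum or local solver it uses. The bounds also hold for any even number of devices that broadcast their messages: give each loss to half of the devices, and simulate each half by one party. Some limit on $C$ is necessary in the round bound for quadratics, since one contact can carry an entire discretized Hessian.

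**Corollary 2.** *There is an absolute constant $c$ such that the following holds for all sufficiently small $\alpha$ and all $d\ge\alpha^{-c}$. Minimizing the average loss over the unit ball to additive error $\alpha$, with probability $2/3$, requires $\Omega(d/\sqrt\alpha)$ bits for $1$-smooth convex losses and $\Omega(d/\alpha)$ bits for $1$-Lipschitz convex losses.*

*Proof:* We reduce from $\mathcal P(d,\kappa,\epsilon_0)$ with $\epsilon_0=e^{-14}$. By strong convexity, objective error $\epsilon_0^2/2$ implies distance at most $\epsilon_0$. Dividing both losses by $\kappa$ proves the first claim, with $\alpha=\epsilon_0^2/(2\kappa)$.

For the second claim, let $\phi_i=f_i-\frac12\|\cdot\|^2$ and
$$\tilde f_i(w)=\inf_u\{\phi_i(u)+3\sqrt\kappa\|w-u\|\}+\tfrac12\|w\|^2.$$
By (1), $\|\nabla\phi_i(w^*)\|\le3\sqrt\kappa$. Hence the infimum is a finite, convex, $3\sqrt\kappa$-Lipschitz function with subgradient $\nabla\phi_i(w^*)$ at $w^*$. The average of the $\tilde f_i$ is therefore $1$-strongly convex with minimizer $w^*$. Each $\tilde f_i$ is $4\sqrt\kappa$-Lipschitz on the unit ball. Divide by $4\sqrt\kappa$ and take $\alpha=\epsilon_0^2/(8\sqrt\kappa)$. $\square$

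## V. A Matching Algorithm

The algorithm combines operator splitting [19], [20] with the stochastic rounding of [1]. Damping an update to absorb the variance of an unbiased compressor is also a known technique [21]. We include the argument to show that no logarithmic factor separates the two bounds.

Let $h=1/\sqrt\kappa$ and $\mathcal R_i=2\,\mathrm{prox}_{hf_i}-\mathrm{Id}$. Let $I=\lceil\log_2(24\kappa^{1/4}/\epsilon)\rceil$.

To quantize a vector $r$ with $\|r\|\le12$, choose the smallest $\rho\in\{12\cdot2^{-i}:0\le i\le I\}$ with $\rho\ge\|r\|$. Then round each coordinate, without bias, to an adjacent multiple of $\rho/\sqrt d$. The resulting integer vector has $\ell_1$ norm at most $2d$, so a signed unary code uses at most $4d$ bits. If $d\ge3+\log_2(\kappa/\epsilon)$, the scale $\rho$ takes at most $d$ further bits.

**Algorithm 1: Quantized splitting.**

1. Both devices set $z_0=z_1=0$.
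2. Repeat $K=\lceil2\sqrt\kappa\ln(72/\epsilon^2)\rceil$ times:
   - Device $i$ quantizes $r_{1-i}=\mathcal R_i(z_i)-z_{1-i}$ to $\hat r_{1-i}$.
   - The devices exchange these $5d$-bit messages, over as many contacts as needed.
   - Both replace each $z_i$ by the projection of $z_i+\hat r_i/2$ onto the ball of radius $3$.
3. Device 0 outputs $\mathrm{prox}_{hf_0}(z_0)$.

**Theorem 3.** *Let $\kappa\ge1$, $0<\epsilon\le1$ and $d\ge3+\log_2(\kappa/\epsilon)$. Algorithm 1 solves $\mathcal P(d,\kappa,\epsilon)$ on every schedule with $N_{\rm eff}\ge6K$, using at most $10dK$ of the available bits.*

*Proof:* See Appendix G. $\square$

## VI. Conclusions

In dimension at least a fixed polynomial in $\kappa/\epsilon$, two-party smooth strongly convex optimization has bit complexity $\Theta(d\sqrt\kappa\log(1/\epsilon))$. Below the traffic limit of Theorem 2, a contact schedule is characterized up to constants by $\sum_r\min\{1,b_r/d\}$. In particular, the accelerated round bound holds without a span condition. The constants and the degree of the polynomial are large, and we have not optimized them. The results do not determine the complexity in lower dimension, or the optimal dependence of the total traffic on the number of devices.

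## Appendix A: Proof of Lemma 1

Every exposure $S$ with finite $\Phi$ has a $1$-regular refinement $S'$ with $\Phi(S')\le\Phi(S)$. Indeed, $\Phi\ge0$, so we can choose a refinement that is within $1$ of the infimum and no worse than $S$ itself. Its refinements also refine $S$, which proves regularity. Regularity depends only on the joint law with $O$. Thus $S'$ can be generated from $(S,O)$ and an independent seed.

We proceed by induction, writing $\Phi_i$ for the potential of $O_i$. The constant $F_0$ is regular because $\Phi_i(F_0)=0$.

Let $X_i$ be the message of device $i$ in the closing contact of stage $t$. It is a function of $(F_{t-1},M_t,O_i)$. Generate a regular refinement $S_i$ of the exposure $(F_{t-1},M_t,X_i)$ of $O_i$ as above, using separate seeds for $i=0,1$. Let $U_i^t$ be its subspace, and set $F_t=(S_0,S_1)$. This gives property 3.

Given $(F_{t-1},M_t)$, the pairs $(O_0,S_0)$ and $(O_1,S_1)$ are independent. This gives property 1, and also $I(O_i;S_{1-i}\mid S_i)=0$. By (2), $\Phi_i(F_t)=\Phi_i(S_i)$. Since $F_t$ refines $S_i$, it is $1$-regular.

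Again by (2), $\Phi_i(F_t)-\Phi_i(F_{t-1})$ is at most the number of bits in stage $t$. Hence $\lambda\,\mathbb E\dim U_i^t\le\Phi_i(F_t)\le C\le\lambda^2$. $\square$

## Appendix B: Proof of Lemma 2

Write $\Delta=\Delta(W\mid S,M)$ and $E=\{\Delta>\beta\}$. Set $(\tilde M,\tilde W)=(M,W)$ on $E$. Elsewhere set $(\tilde M,\tilde W)=(*,U)$, where $*$ is a new symbol. Then $(S,\tilde M)$ determines $\tilde W$, and
$$H(\tilde M)\le\ln2+\beta\Pr(E).$$

The event $E$ is determined by $(S,M)$. Therefore, on $E$, the law of $O$ given $(S,\tilde M)$ equals its law given $(S,M)$. Applying regularity, (2) and (3) to $S'=(S,\tilde M,O|_{\tilde W})$ yields
$$-\tau\le\Phi(S')-\Phi(S)\le\ln2+\beta\Pr(E)-\mathbb E[\Delta\mathbf 1_E]+\lambda m.$$
Rearranging proves the lemma. $\square$

## Appendix C: Proof of Lemma 3

Condition on $S$. The claim is immediate if $\sigma=0$ or $\dim U>n/2$. So assume that $\sigma>0$ and $n'=n-\dim U\ge n/2$.

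We first recall a standard comparison. Let $G$ be an $n'\times n'$ standard Gaussian matrix with polar decomposition $G=H|G|$. The factor $H$ is Haar-distributed and independent of $|G|$, and $\mathbb E|G|=\gamma\,\mathrm{Id}$ for a scalar $\gamma$. Since $\mathbb E\,\mathrm{tr}|G|^2=n'^2$ and $\mathbb E\,\mathrm{tr}|G|^4=n'^2(2n'+1)\le3n'^3$, Hölder's inequality gives $\gamma^2\ge n'/3$. By Jensen's inequality, every matrix $Y$ satisfies
$$\mathbb Ee^{\langle Y,H\rangle}\le\mathbb Ee^{\langle Y,G\rangle/\gamma}\le e^{3\|Y\|_F^2/n}. \tag{7}$$

Let $A(O)=(P_{Z_a}Op_a)_a\in\bigoplus_aZ_a$, a space of dimension $N=\sum_a\dim Z_a$. For $y=(y_a)$ in this space,
$$\langle y,A(O)\rangle=\Big\langle\sum_ay_ap_a^\top,O\Big\rangle,\qquad\Big\|\sum_ay_ap_a^\top\Big\|_F^2\le m\sigma\|y\|^2.$$
Under $h_S$, the restriction of $O$ to $U^\perp$ is a uniform isometry onto $(OU)^\perp$, so (7) applies. Take $y$ standard Gaussian and $s=n/(12m\sigma)$. Then
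$$\mathbb E_{h_S}e^{s\|A(O)\|^2/2}=\mathbb E_y\mathbb E_{h_S}e^{\sqrt s\langle y,A(O)\rangle}\le\mathbb E_ye^{\|y\|^2/4}=2^{N/2}.$$
The map $A$ depends only on $O|_W$. The variational inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^g$ therefore gives
$$\tfrac s2\,\mathbb E\big[\|A(O)\|^2\mid S\big]\le\Delta(W\mid S)+N.$$
Substituting the value of $s$ completes the proof. $\square$

## Appendix D: Proof of Lemma 4

For (4), let $M=M_{t+1}$, $\beta=n/768$ and $Z=U_k^{t+1}$. For (5), let $M$ be constant and $\beta=0$. Put $\theta^2=48\beta/n$, so that $\theta=1/4$ or $\theta=0$, respectively. By shifting levels and renaming the devices, assume $j=0$.

*1) Conditioning on the orbit.* Let $u_i=O_{0\to i}e$ and
$$\mathcal G_i=(F_t,M,u_0,\ldots,u_i),\qquad\mathcal G_{-1}=\mathcal G_0.$$
Each new $u_i$ is a function of one matrix and the preceding data. Hence the two matrices are independent given any $\mathcal G_i$. Define
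$$K_i=U_i^t+\mathrm{span}\{u_{i-2},u_{i-4},\ldots\},\qquad a_i=\|P_{K_i}u_i\|,\qquad p_i=u_i-P_{K_i}u_i,$$
where only nonnegative indices occur. Then $\mathcal G_{i-1}$ determines $K_i$ and $O_i|_{K_i}$. Also, $\mathbb E\dim K_i\le\lambda+J\le2\lambda J$.

Let $\xi$ be an independent seed. The variable
$$S_i=(F_t,O_{i+1},\xi,u_0,\ldots,u_{i-1})$$
is an exposure of $O_i$ with subspace $K_i$. It is obtained from $F_t$ by adding the conditionally independent pair $(O_{i+1},\xi)$, and then exposing $O_i$ on at most $J$ successively determined vectors. By (2) and (3), $\Phi(S_i)\le\Phi(F_t)+\lambda J$. Thus $S_i$ is $(1+\lambda J)$-regular.

Suppose that $(S_i,M)$ determines $W\supseteq K_i$ with $\dim W\le\dim K_i+m$. Since $\lambda J\ge2$, Lemma 2 gives
$$\mathbb E\big(\Delta(W\mid S_i,M)-\beta\big)_+\le\lambda(2J+m). \tag{8}$$
The same bound holds with $M$ omitted and $\beta=0$.

*2) The exposed part of the orbit stays small.* Freshness gives $a_0=0$. Since $u_{i+1}=O_iP_{K_i}u_i+O_ip_i$,
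$$a_{i+1}\le a_i+\|P_{K_{i+1}}O_ip_i\|.$$
The exposure $S_i$ contains the other matrix, so it determines $u_i$, $p_i$ and $K_{i+1}$. Apply Lemma 3 with $m=1$, and (8) without $M$, to obtain
$$\mathbb E\|P_{K_{i+1}}O_ip_i\|^2\le\frac{24}{n}(3\lambda J+2\lambda J)+\frac{4\lambda J}{n}=124\zeta J.$$
By Minkowski's inequality, for $i\le k$,
$$\mathbb Ea_i^2\le124\zeta J^3\le124\zeta^{1/4}. \tag{9}$$

*3) Predictability contracts.* Let $\ell=\lfloor\sqrt\zeta\,n\rfloor\ge1$ and $m=\lceil\zeta^{-1/3}\rceil$. Let $x_i$ be the sum of the $\ell$ largest eigenvalues of $\mathbb E[u_iu_i^\top\mid\mathcal G_{i-1}]$. In particular, $x_0=\|e\|^2$.

Let $Y$ be an $\ell$-dimensional leading eigenspace of $\mathbb E[u_{i+1}u_{i+1}^\top\mid\mathcal G_i]$, chosen as a function of $\mathcal G_i$. Then
$$\mathbb Ex_{i+1}=\mathbb E\|P_Yu_{i+1}\|^2\le2\mathbb Ea_i^2+2\mathbb E\|P_YO_ip_i\|^2. \tag{10}$$

Given $\mathcal G_{i-1}$, the pair $(p_i,Y)$ is a function of $u_i$, and so it is independent of $O_i$. Use $\xi$ to draw $m$ independent samples $(p^a,Y^a)$ from its conditional law given $\mathcal G_{i-1}$. These samples are determined by $(S_i,M)$, satisfy $p^a\perp K_i$, and obey
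$$\mathbb E\|P_YO_ip_i\|^2=\frac1m\sum_{a=1}^m\mathbb E\|P_{Y^a}O_ip^a\|^2. \tag{11}$$

Let $\sigma=\|\frac1m\sum_ap^a(p^a)^\top\|_{\rm op}\le1$. The conditional mean of this empirical matrix is
$$P_{K_i^\perp}\,\mathbb E[u_iu_i^\top\mid\mathcal G_{i-1}]\,P_{K_i^\perp},$$
whose operator norm is at most $x_i$. The mean squared Frobenius deviation from this mean is at most $1/m$. Therefore $\mathbb E\sigma\le\mathbb Ex_i+m^{-1/2}$.

Apply Lemma 3 to (11) with the exposure $(S_i,M)$. Use $\sigma\Delta\le\sigma\beta+(\Delta-\beta)_+$ and (8). Substituting into (10) gives
$$\begin{aligned}\mathbb Ex_{i+1}&\le2\mathbb Ea_i^2+\frac{48}{n}\Big[\beta\big(\mathbb Ex_i+m^{-1/2}\big)+\lambda(2J+m)+m\ell\Big]+8\zeta J\\&\le\theta^2\,\mathbb Ex_i+545\zeta^{1/6}.\end{aligned}$$
The last step uses (9), $J\le\zeta^{-1/4}$ and $\zeta^{-1/3}\le m\le2\zeta^{-1/3}$. Since $\theta^2\le1/16$, it follows that
$$\mathbb Ex_k\le\theta^{2k}\,\mathbb E\|e\|^2+582\zeta^{1/6}.$$

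*4) Conclusion.* In both cases, $Z$ is a function of $(F_t,M,O_k)$ and an independent seed. Given $\mathcal G_{k-1}$, it is therefore independent of $u_k=O_{k-1}u_{k-1}$. By Markov's inequality, $\Pr(\dim Z>\ell)\le\sqrt\zeta$. Hence
$$\mathbb E\|P_Zu_k\|^2\le\mathbb Ex_k+\sqrt\zeta\le\theta^{2k}\,\mathbb E\|e\|^2+\eta^2.$$
Taking square roots proves (4) and (5). $\square$

## Appendix E: Proof of Theorem 1

All levels below lie in $[0,J]$. Define the truncated maps $A_j^t=O_jP_j^t$ and $A^t_{j\to k}=A^t_{k-1}\cdots A^t_j$. They have operator norm at most one and are determined by $F_t$.

Let $u$ be determined by $F_t$, with $\|u\|\le1$. For $i\ge j$, put
$$c_i=A^t_{j\to i}u,\qquad e_i=c_i-P_i^tc_i.$$
Then $e_i$ is fresh at time $t$ and level $i$, and $\|e_i\|\le\|c_i\|$. Let $X$ stand for $O$, or for $A^{t'}$ with $t'\ge t$. The exposed subspaces are nested, so $X_ic_i=c_{i+1}+X_ie_i$. By induction,
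$$X_{j\to k}u=c_k+\sum_{i=j}^{k-1}X_{i\to k}e_i. \tag{12}$$

*1) One stage.* Let $e$ be fresh at time $t$ and level $j$, and let $k>j$. We have
$$\|A^{t+1}_{j\to k}e\|=\|P^{t+1}_{k-1}A^{t+1}_{j\to k-1}e\|.$$
By (12) at time $t+1$, the vector $A^{t+1}_{j\to k-1}e$ equals $O_{j\to k-1}e$ minus at most $J-1$ vectors $O_{i\to k-1}e_i$. Here $i<k-1$ and each $e_i$ is fresh at time $t+1$. Bound the projection of the first vector by (4), which is trivial when $k-1=j$. Bound the others by (5). This gives
$$\|A^{t+1}_{j\to k}e\|_{L^2}\le4^{1-(k-j)}\|e\|_{L^2}+J\eta. \tag{13}$$

*2) Several stages.* For the same $e$, put $y_s(k)=\|A^{t+s}_{j\to k}e\|_{L^2}$. Then $y_0(j)\le1$, and $y_0(k)=0$ for $k>j$. Apply (12) at time $t+s$ with $X=A^{t+s+1}$, followed by (13):
$$y_{s+1}(k)\le y_s(k)+\sum_{i=j}^{k-1}4^{1-(k-i)}y_s(i)+J^2\eta.$$
Since $\sum_{l\ge1}4^{1-l}2^l=4$ and $\sum_{l\ge1}4^{1-l}=4/3$, induction on $s$ gives
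$$y_s(k)\le5^s\big(2^{-(k-j)}+J^2\eta\big). \tag{14}$$

*3) Restarting.* For $0\le s\le s^*=\lceil T/p\rceil$, let $k_s=4sp+1$ and $Y_s=\|A^{sp}_{0\to k_s}v_0\|_{L^2}$. Nothing is exposed at time zero, so $Y_0=0$.

Apply (12) at time $sp$ with $u=v_0$ and $X=A^{(s+1)p}$, up to level $k_s$. Multiplying by $X_{k_s\to k_{s+1}}$ gives
$$X_{0\to k_{s+1}}v_0=X_{k_s\to k_{s+1}}c_{k_s}+\sum_{i<k_s}X_{i\to k_{s+1}}e_i.$$
The first term has $L^2$ norm at most $Y_s$, and (14) bounds the others. Thus
$$Y_{s+1}\le Y_s+5^p\big(2^{-4p}+J^3\eta\big)\le Y_s+3^{-p}+5^pJ^3\eta.$$
As $s^*\le J$, we obtain $Y_{s^*}\le J3^{-p}+5^pJ^4\eta$.

Finally, apply (12) at time $s^*p\ge T$ with $u=v_0$ and $X=O$. Since $k\ge k_{s^*}$, we have $\|c_k\|_{L^2}\le Y_{s^*}$. Since $k$ is even, $O_k=O_0$, and (5) applies to $Z=\mathrm{span}\{z\}$. Hence $\|\langle z,v_k\rangle\|_{L^2}\le Y_{s^*}+J\eta$, which proves the theorem. $\square$

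## Appendix F: Proof of Theorem 2

Suppose that $N_{\rm eff}\le4\cdot10^{-6}\sqrt\kappa\ln(1/\epsilon)$, and run the protocol on (6). We may assume $\|\hat w\|\le1$, because projection onto the unit ball does not increase the error under (1).

*1) The minimizer.* Define the orthogonal map $\mathcal O(x,y)=(O_1y,O_0x)$, and let $\omega_k=\mathcal O^k(v_0,0)$ for $k\in\mathbb Z$. For even $k\ge0$, $\omega_k=(v_k,0)$. The optimality condition is
$$\Big[(\kappa+1)\mathrm{Id}-\tfrac{\kappa-1}{2}(\mathcal O+\mathcal O^\top)\Big]w^*=2\kappa^{1/4}\omega_0. \tag{15}$$
With $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, substitution shows that
$$w^*=\kappa^{-1/4}\sum_{k\in\mathbb Z}q^{|k|}\omega_k.$$
We will use $2/\sqrt\kappa\le\ln(1/q)\le3/\sqrt\kappa$ and
$$\sum_kq^{|k|}=\sqrt\kappa,\quad\sum_kq^{2|k|}=\frac{\kappa+1}{2\sqrt\kappa},\quad\sum_kq^{|k|/2}\le2\sqrt\kappa,\quad\sum_{|k|>u}q^{|k|}\le2\sqrt\kappa\,q^u.$$

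*2) Parameters.* Set
$$\chi=\frac{\epsilon}{20\sqrt\kappa},\quad J=\lceil\sqrt\kappa\ln(1/\chi)\rceil,\quad p=\lceil4\ln\Lambda\rceil,\quad\zeta=\Lambda^{-180}.$$
Then $J\le\Lambda$, $\chi\ge1/\Lambda$ and $q^{J/2}\le\chi$. Since $n\ge d/3$, the conditions $1/n\le\zeta\le J^{-4}$ and $C\le\zeta^2n^2$ hold. Moreover, $5^p\le\Lambda^7$ and $\eta=25\Lambda^{-15}$. The bound in Theorem 1 is therefore at most $\Lambda^{-2}$.

Every stage except possibly the last has total capacity above $n/1536$, and so contributes at least $1/4608$ to $N_{\rm eff}$. Hence $T\le4608N_{\rm eff}+1$. The even integer $k_0=4(T+p)+2$ satisfies
$$k_0\le18432N_{\rm eff}+16\ln\Lambda+10\le\tfrac16\sqrt\kappa\ln(1/\epsilon). \tag{16}$$
In particular, $k_0+2\sqrt\kappa\le J/2$.

*3) A typical event.* Let $\mathcal E$ be the event that
$$|\langle\omega_0,\omega_k\rangle|\le\chi\ \ (1\le k\le J),\qquad|\langle\hat w,\omega_k\rangle|\le\chi\ \ (k\text{ even},\ k_0\le k\le J).$$
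The first inner product vanishes for odd $k$. For even $k$, it has $L^2$ norm at most $\eta$ by (5) at time zero. The second is bounded by Theorem 1, applied for each value of the protocol's randomness. Markov's inequality and a union bound give
$$\Pr(\mathcal E^c)\le2J\Lambda^{-4}\chi^{-2}\le2/\Lambda\le1/6.$$

*4) The promise holds on $\mathcal E$.* The inner product $\langle\omega_k,\omega_{k'}\rangle$ depends only on $|k-k'|$. Separating the cases $k=k'$, $1\le|k-k'|\le J$ and $|k-k'|>J$ gives
$$\|w^*\|^2\le\kappa^{-1/2}\Big(\frac{\kappa+1}{2\sqrt\kappa}+\kappa\chi+4\kappa q^{J/2}\Big)\le1.$$
In the same way, for $0\le k\le J/2$,
$$\big|\kappa^{1/4}\langle w^*,\omega_k\rangle-q^k\big|\le3\chi\sqrt\kappa=0.15\epsilon. \tag{17}$$
The matrix in (15) is the sum of the two Hessians. Taking the inner product of (15) with $w^*$ therefore yields $2f_0(w^*)\le2\kappa^{1/4}\langle\omega_0,w^*\rangle\le3$. Since $f_0\ge0$ is $\kappa$-smooth, $\|\nabla f_0(w^*)\|^2\le2\kappa f_0(w^*)\le3\kappa$. Thus (1) holds.

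*5) The protocol fails on $\mathcal E$.* Let $s=\lceil\sqrt\kappa\rceil$ and $u=\sum_{i=0}^{s-1}\omega_{k_0+2i}$. Then $\|u\|^2\le s+s^2\chi\le2s$. Every level $k$ in this sum is at most $k_0+2\sqrt\kappa$, so (16) gives $q^k\ge e^{-6}\sqrt\epsilon\ge e\,\epsilon$. By (17) and the definition of $\mathcal E$,
$$\|w^*-\hat w\|\ge\frac{\langle w^*-\hat w,u\rangle}{\sqrt{2s}}\ge\frac{s\kappa^{-1/4}(e-0.2)\epsilon}{\sqrt{2s}}>\epsilon.$$

On the random instance, the protocol therefore succeeds with probability at most $1/6$. However, the promise holds with probability at least $5/6$, so it succeeds with probability at least $5/9$. This is a contradiction. $\square$

## Appendix G: Proof of Theorem 3

The map $\mathcal R_i$ sends $w+h\nabla f_i(w)$ to $w-h\nabla f_i(w)$. For a difference $\delta$ of two points and the difference $g$ of their gradients, [22, Theorem 2.1.12] states that
$$\langle\delta,g\rangle\ge\frac{\kappa\|\delta\|^2+\|g\|^2}{\kappa+1}.$$
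Expanding the squares gives $\|\delta-hg\|\le q\|\delta+hg\|$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Hence $\Psi(z_0,z_1)=(\mathcal R_1(z_1),\mathcal R_0(z_0))$ is a $q$-contraction.

Its fixed point is $z_i^*=w^*+h\nabla f_i(w^*)$, and (1) gives $\|z_i^*\|\le3$. The residual $r=\Psi(z)-z$ therefore has $\|r_i\|\le12$, as the quantizer requires.

Let $\rho_0=12\cdot2^{-I}\le\epsilon\kappa^{-1/4}/2$. The quantizer is unbiased, and
$$\mathbb E\|\hat r_i-r_i\|^2\le\rho^2/4\le\|r_i\|^2+\rho_0^2/4.$$
Projection does not increase the distance to $z^*$. The next iterate $z^+$ thus satisfies
$$\begin{aligned}\mathbb E\big[\|z^+-z^*\|^2\mid z\big]&\le\Big\|\frac{z+\Psi(z)}2-z^*\Big\|^2+\frac{\|r\|^2}4+\frac{\rho_0^2}8\\&=\frac{\|z-z^*\|^2+\|\Psi(z)-z^*\|^2}{2}+\frac{\rho_0^2}8\\&\le\Big(1-\frac1{2\sqrt\kappa}\Big)\|z-z^*\|^2+\frac{\rho_0^2}8.\end{aligned}$$
After $K$ iterations, the mean squared error is at most $18e^{-K/(2\sqrt\kappa)}+\sqrt\kappa\rho_0^2/4\le\epsilon^2/3$. The proximal map is $1$-Lipschitz and sends $z_0^*$ to $w^*$. Markov's inequality then gives success probability at least $2/3$.

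Finally, group consecutive contacts until their capacities sum to at least $5d$. A complete group supports one iteration and contributes at most $6$ to $N_{\rm eff}$. An incomplete last group contributes less than $5$. Hence $N_{\rm eff}\ge6K$ provides $K$ complete groups. $\square$
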